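# Probability weighting under arbitrary sampling designs: the sharp price of non-negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard cure for the instability of inverse probability weighting is to use *probability weights*: weights that are non-negative, sum to one and do not depend on the outcome. Empirical likelihood weighting is a recent example. We determine how much accuracy this format can lose. The setting is the mean of a finite population with outcomes in $[-1,1]$, a known but arbitrary design that samples at most $n$ units, and worst-case mean square error.

Consider all designs under which the minimax risk is at most $r$, where $1/n<r<1$. The supremum over these designs of the risk of the best probability weighting is at least
$$\tan^4\left\{\frac{\pi}{4}\,\frac{\log(nr)}{\log n}\right\},$$
and it is asymptotically equal to this value when $r\to0$ and $nr\to\infty$. The largest possible ratio of the two risks is of exact order $n/(\log n)^4$. In particular, for every $a\in(0,1)$ there are equal probability designs under which signed weights have risk at most $n^{-a}$, while no probability weighting is uniformly consistent. Up to a factor $2\pi$, the same conclusions hold for all estimators, linear or not, that are non-decreasing in the observations. The ratio is bounded when the inclusion indicators have non-positive correlations. If the weights may depend on a $q$-dimensional outcome in the unit ball, the largest ratio is exponential in $q$.

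## 1 Introduction

Most estimators of a population mean are weighted sums of the sampled outcomes. Inverse probability weighting (IPW; Horvitz and Thompson, 1952) applies to any design with known positive inclusion probabilities, but its weights can be huge. Its common modifications rescale the weights (Hájek, 1971), cap them (Zong et al., 2019) or set some to zero (Crump et al., 2009).

Liu and Fan (2021) proposed empirical likelihood weighting (ELW) as a general-purpose replacement for IPW. Much of their case rests on three properties of the ELW weights. They lie in $[0,1]$, which gives stability. They sum to one, which gives shift-equivariance. They do not involve the outcome, so one set of weights serves all variables. We call any rule with these properties a *probability weighting*.

The preference for such weights is widespread. Survey calibration is routinely modified to exclude negative weights (Deville and Särndal, 1992; Chen et al., 2002). In causal inference, negative weights are read as a sign of model-dependent extrapolation, and estimators that stay within the range of the sample are recommended (Robins et al., 2007; Chattopadhyay and Zubizarreta, 2023). Negative weights are known to help when smoothness can be exploited, as with higher-order kernels. When nothing is assumed about the outcomes except a bound, there appears to be nothing to extrapolate. One might therefore hope that a good enough probability weighting is nearly optimal under every design. This raises three problems.

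**Problem A** (Probability weights). Given the sample size and the accuracy that is attainable under a design, how inaccurate can the best probability weighting be?

**Problem B** (Monotone estimators). Can the loss be avoided by a nonlinear estimator that never decreases when an observed outcome increases?

**Problem C** (Outcome-dependent weights). Can it be avoided by non-negative weights that sum to one but are tailored to $q$ outcome variables?

Minimax theory for bounded finite populations has mostly treated particular designs (Hodges and Lehmann, 1982) or unbiased estimators (Gabler, 1990; Aronow and Lopatto, 2026). The work closest to ours is that of Chen et al. (2020), continued by Brown-Cohen (2021). They allow an arbitrary known design and compute, by semidefinite programming, signed weights whose risk is within a factor $\pi/2$ of that of the best signed weights. Roch and Rohe (2018) showed that generalized least squares can converge faster than the usual estimator in respondent-driven sampling. That is a comparison with one non-negative weighting, not with all of them. Hayakawa (2026) studies the accuracy of non-negative weights for independent samples. We know of no earlier determination of the cost of non-negativity over all designs.

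We solve the three problems for bounded outcomes, known designs and worst-case mean square error.

1. If the minimax risk is at most $n^{-a}$, with $0<a<1$, the largest possible risk of the best probability weighting converges to exactly $\tan^4\{\pi(1-a)/4\}$. No polynomial rate slower than $1/n$ guarantees that a uniformly consistent probability weighting exists.

2. Probability weighting never loses more than a factor of order $n/(\log n)^4$, and this order is attained. There are designs with minimax risk at most $2/n$ under which every probability weighting converges at best logarithmically.

3. Under every design, the best monotone estimator improves on the best probability weighting by a factor of at most $2\pi$. So the first two conclusions extend, up to this factor, to all monotone estimators.

4. The loss is caused by dependence in the design, not by small probabilities. Our least favourable designs have equal inclusion probabilities. With non-positively correlated inclusion indicators, the loss is bounded however small the probabilities are.

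5. Weights tailored to a $q$-dimensional outcome lose at most a factor $8\pi\cdot4^q$, and exponential growth in $q$ is unavoidable.

Section 2 treats Problems A and B, and Section 3 treats Problem C. Section 4 discusses the scope of the results. The proofs, with credit for the techniques they borrow, are in the supplementary material that follows it.

## 2 Probability weighting

### 2.1 Three minimax risks

Let $U=\{1,\dots,N\}$ be a population with fixed outcomes $y\in[-1,1]^N$, and let $\theta=N^{-1}\sum_i y_i$. A *design* is a known distribution on the non-empty subsets $S$ of $U$, which does not depend on $y$. Put $D_i=I(i\in S)$ and $\pi_i=\mathbb E(D_i)$. Without a subscript, $\pi=3.14\ldots$

An estimator $T$ is any function of $S$ and $y_S=(y_i)_{i\in S}$. Its *risk* is
$$\sup_{y\in[-1,1]^N}\mathbb E\{T(S,y_S)-\theta\}^2 .$$
It is *monotone* if it is non-decreasing in each observed $y_i$. It is a *weighting* if $T=\sum_{i\in S}w_iy_i$, where the real numbers $w_i=w_i(S)$ may depend on the whole sample and the whole design, but not on $y$. A weighting is a *probability weighting* if $w_i\ge0$ and $\sum_{i\in S}w_i=1$ for every $S$.

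Let $R$, $R_{\rm m}$ and $R_+$ be the infima of the risk over all estimators, monotone estimators and probability weightings, respectively. Then
$$R\le R_{\rm m}\le R_+ .$$
The Hájek and ELW estimators are probability weightings. IPW, its capped and trimmed versions, and medians with non-negative weights are monotone. Randomization and records of how the sample was drawn do not help in any of these classes, by Jensen's inequality given $S$.

### 2.2 Finite- and large-sample properties

Problem A asks for the function
$$\Phi(n,r)=\sup\{R_+:\ |S|\le n\text{ almost surely},\ R\le r\},$$
where the supremum is over all population sizes and designs. For $n\ge2$ and $1/n<r<1$, define
$$\omega=\frac{\log(nr)}{\log n}\in(0,1),\qquad \tau=\tan^2\left(\frac{\pi\omega}{4}\right). \tag{1}$$

**Theorem 1.**

(a) *Let $n\ge2$, $1/n<r<1$ and $0<\eta\le1/2$. Put $d=\lceil2(\eta\tau)^{-2}\log(n/\eta)\rceil$ and $N=2^d$. There is a design with $|S|=n$ and all $\pi_i=n/N$ under which some weighting has risk at most $r$, while $R_+\ge(1-\eta)^3\tau^2$. Consequently $\Phi(n,r)\ge\tau^2$.*

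(b) *If $n\to\infty$, $r\to0$ and $nr\to\infty$, then*
$$\Phi(n,r)=\{1+o(1)\}\tan^4\left\{\frac{\pi}{4}\,\frac{\log(nr)}{\log n}\right\}.$$

For fixed $a\in(0,1)$, this gives
$$\Phi(n,n^{-a})\longrightarrow\tan^4\{\pi(1-a)/4\}.$$
In this case the population size in part (a) is bounded by a power of $n$ that depends on $a$ and $\eta$. Part (a) also applies when $r$ is very close to $1/n$. For example, $\Phi(n,2/n)\ge0.08/(\log n)^4$.

The next result bounds the ratio $R_+/R$ with no restriction on $R$.

**Theorem 2.**

(a) *For every $n\ge2$ and every design with $|S|\le n$,*
$$R_+\le512\pi\,\frac{n}{(\log n)^4}\,R .$$

(b) *For every $n\ge55$, there is an equal probability design with $|S|=n$ such that*
$$R_+\ge1.7\,\frac{n}{(\log n)^4}\,R>0 .$$

**Remark 1.** The condition that the weights sum to one is not responsible for this loss. Given any weighting, add $1-\sum_iw_i$ to the weight of one sampled unit. The added error is at most the error at $y\equiv1$ in absolute value, so the risk is multiplied by at most 4.

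### 2.3 Monotone estimators

**Theorem 3.** *For every design, $R_{\rm m}\le R_+\le2\pi R_{\rm m}$.*

Theorem 3 supports the format of ELW: if one insists on monotonicity, probability weights are enough, up to a constant factor. It also extends the lower bounds above far beyond weighting.

**Corollary 1.** *Let $1/n<r_n<1$. The following statements are equivalent:*

(a) *every sequence of designs with $|S|\le n$ and $R\le r_n$ has $R_+\to0$;*

(b) *every such sequence has $R_{\rm m}\to0$;*

(c) *$r_n=n^{-1+o(1)}$.*

Thus there are designs under which the mean can be estimated with risk $n^{-0.99}$, yet every uniformly consistent estimator must sometimes go down when an observed outcome goes up.

### 2.4 Unfavourable and favourable designs

The following design is used to prove Theorem 1(a).

**Example 1** (Random walks from a common seed). The population is the cube $\{-1,1\}^d$. Choose a seed $X_0$ uniformly at random. Independently for $k=1,\dots,n$, draw $\rho_k$ from a distribution on $[\tau,1]$ specified in Lemma 2. Obtain $X_k$ by changing the sign of each coordinate of $X_0$ independently with probability $(1-\rho_k)/2$. The sample consists of $X_1,\dots,X_n$. If there are repeats, complete it to size $n$ by simple random sampling from the unsampled units of
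$$H=\{x:\langle x,X_0\rangle\ge(1-\eta)\tau d\}.$$

Each $X_k$ is the end point of a continuous-time random walk that is stopped before it has mixed, as in link-tracing samples. The sampled units therefore resemble the seed, and so does any average of them with non-negative weights. Signed weights can extrapolate from $\rho\in[\tau,1]$ to $\rho=0$. No outcome model is needed, because $\mathbb E\{y(X_k)\mid X_0,\rho_k=\rho\}$ is a polynomial in $\rho$ for every $y$. The design itself supplies the smoothness.

A large gap persists when the sampling fraction does not vanish.

**Example 2** (Half of the population). Let $d$ be odd, let $X_0$ be uniform on $U=\{-1,1\}^d$, and take $S=\{x:\langle x,X_0\rangle>0\}$. Then $|S|=N/2$ and every $\pi_i=1/2$.

**Proposition 1.** *In Example 2, for all sufficiently large odd $d$,*
$$R\le e^{-d/100}\le N^{-1/100},\qquad R_+\ge d^{-2}=(\log_2N)^{-2}.$$

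In both examples IPW and ELW reduce to the sample mean. The results show that no other choice of non-negative weights would close the gap. In the other direction, weak dependence rules out a large gap.

**Proposition 2.** *Suppose that, for some $\kappa\ge1$ and all real $a_1,\dots,a_N$,*
$$\mathrm{Var}\Big(\sum_ia_iD_i\Big)\le\kappa\sum_ia_i^2\pi_i(1-\pi_i).$$
*Then $R_+\le28\pi\kappa R$. The condition holds with $\kappa=2$ if $\mathrm{Cov}(D_i,D_j)\le0$ for all $i\ne j$.*

No lower bound on the $\pi_i$ is required. Proposition 2 covers the negatively dependent designs considered by Liu and Fan (2021), and the set of distinct units in a sample drawn with replacement. It concerns the best probability weighting, and makes no claim about ELW itself.

## 3 Extension to outcome-dependent weights

Now let each $y_i$ lie in the Euclidean unit ball of $\mathbb R^q$, and measure error by the squared Euclidean norm. An estimator can be written with non-negative weights that sum to one and depend on $y_S$ exactly when it lies in the convex hull of $\{y_i:i\in S\}$. This is the constraint familiar from empirical likelihood. For $q=1$ it is the sample-boundedness of Robins et al. (2007).

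Let $R^{(q)}_{\rm hull}$ and $R^{(q)}$ be the minimax risks with and without this constraint.

**Theorem 4.**

(a) *For every design and every $q\ge1$, $R^{(q)}_{\rm hull}\le8\pi\cdot4^q\,R^{(q)}$.*

(b) *For all sufficiently large $q$, there is a design with every $\pi_i=1/2$ such that $R^{(q)}_{\rm hull}\ge e^{q/200}R^{(q)}>0$.*

The bound in part (a) involves neither $n$ nor $N$. It is achieved by computing a signed weighted mean and projecting it onto the convex hull of the sample.

For a scalar outcome, consider three requirements on weights that sum to one: non-negativity, independence of the outcome, and minimaxity up to a universal constant. Any two can be met under every design, by the sample mean, by Theorem 4(a), or by Remark 1 with Lemma 1(b) below. By Theorem 2(b), all three cannot.

## 4 Discussion

No probability weighting, and no monotone estimator, can be a nearly minimax replacement for IPW under all designs. Our results measure the largest possible shortfall, and show that it is bounded under weak dependence. They also show that negative weights need not signal reliance on an outcome model.

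The results concern worst-case squared error for bounded outcomes and a fully known design. The least favourable designs are constructed for the purpose and need large populations. We do not claim that comparable losses occur in routine surveys.

The best constants in Theorems 2 and 3 remain open, as does the base of the exponential in Theorem 4. So does the analogue of Theorem 1 at a fixed sampling fraction, for which Proposition 1 gives a lower bound.

## Supplementary material

### S1 Reduction to vectors and proof of Theorem 3

Write $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. For a weighting $w$, set $w_i=0$ for $i\notin S$ and $\Delta_i=w_i-1/N$. Define
$$V(w)=\sup\ \mathbb E\Big\|\sum_{i\in U}\Delta_iv_i\Big\|^2 ,$$
where the supremum is over non-random vectors $v_1,\dots,v_N$ of norm at most one in a Euclidean space of any dimension. This is the semidefinite relaxation used by Chen et al. (2020). It is an upper bound on the risk of $w$.

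Taking orthonormal $v_i$ gives $\mathbb E\sum_i\Delta_i^2\le V(w)$. Hence the continuous function $V(w)$ attains its minimum, which we call $V$.

Given $v_1,\dots,v_N$, let $\bar v$ be their mean, and let $\delta_S$ be the distance from $\bar v$ to the convex hull of $\{v_i:i\in S\}$.

**Lemma 1.** *For every design:*

(a) *$R_+\le\sup\mathbb E(\delta_S^2)$, the supremum being over vectors of norm at most one;*

(b) *$V\le\pi R/2$, and $\inf_{w\ge0}V(w)\le\pi R_{\rm m}/2$;*

(c) *any non-negative weighting can be changed into a probability weighting whose risk is at most four times as large.*

Part (b) uses the Gaussian projection of Rietz (1974); see also Nesterov (1998) and Alon and Naor (2006). The feature of it that matters for Problem B is that it preserves monotonicity.

*Proof.* We have $V(w)=\max_\Gamma\mathbb E(\Delta^\top\Gamma\Delta)$, where $\Gamma$ ranges over correlation matrices, because raising the diagonal of a Gram matrix to one can only increase the quadratic form. The objective is convex and continuous in $w$, and linear in $\Gamma$. The set of correlation matrices is compact and convex. By the minimax theorem (Sion, 1958), for any convex class $\mathcal W$ of weightings,
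$$\inf_{w\in\mathcal W}V(w)=\sup_\Gamma\ \inf_{w\in\mathcal W}\mathbb E(\Delta^\top\Gamma\Delta). \tag{2}$$
For probability weightings, the inner infimum is $\mathbb E(\delta_S^2)$, computed from vectors with Gram matrix $\Gamma$. This proves (a).

For (b), it suffices to bound the inner infimum for positive definite $\Gamma$, since $(1-\epsilon)\Gamma+\epsilon I\succeq(1-\epsilon)\Gamma$. Let $G\sim N(0,\Gamma)$ be independent of $S$, and put $y_i=\mathrm{sign}(G_i)$. Fix an estimator $T$ and a sample $S$, and write $F=T(S,y_S)$.

Project in $L^2$ onto the linear span of $G_1,\dots,G_N$. The projection of $y_i$ is $(2/\pi)^{1/2}G_i$. Elements of the span that are orthogonal to $G_S$ are independent of $G_S$. The projection of $F$ is therefore $\sum_{i\in S}b_iG_i$, where $b=\Gamma_{SS}^{-1}\mathbb E_G(G_SF)$. With $w_i=(\pi/2)^{1/2}b_i$, Bessel's inequality gives
$$\mathbb E_G(F-\theta)^2\ge(2/\pi)\,\Delta^\top\Gamma\Delta .$$
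The average of the left side over $S$ is at most the risk of $T$. By (2), $V\le\pi R/2$.

The usual expression for an inverse covariance matrix gives
$$b_i=\frac{\mathbb E_G\big[F\{G_i-\mathbb E(G_i\mid G_{S\setminus\{i\}})\}\big]}{\mathrm{Var}(G_i\mid G_{S\setminus\{i\}})}.$$
If $T$ is monotone, then $F$ is non-decreasing in $G_i$ given $G_{S\setminus\{i\}}$, so $b_i\ge0$. Applying (2) to the non-negative weightings proves the second inequality.

For (c), let $s=\sum_iw_i$. Take $w'=w/s$ if $s>0$, and any probability vector on $S$ otherwise. Then $\sum_i|w_i'-w_i|=|s-1|$, which is the absolute error of $w$ at $y\equiv1$. Minkowski's inequality completes the proof. ∎

Theorem 3 follows from parts (b) and (c).

We record three facts for later use. From here on, $w$ denotes a minimizer of $V(w)$, and $\Delta$ refers to it.

First, if $|S|\le n$, the Cauchy–Schwarz inequality gives
$$\sum_i|w_i|\le1+Z,\qquad Z=\Big(n\sum_i\Delta_i^2\Big)^{1/2},\qquad\|Z\|_{L^2}\le\sqrt{nV}. \tag{3}$$

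Second, let $C\subseteq U$ and vectors $x_i$ of norm at most one be non-random. For $j\ge0$, put $e_j=\|\sum_{i\in C}\Delta_ix_i^{\otimes j}\|$, where $x^{\otimes j}$ is the $j$th tensor power and $x^{\otimes0}=1$. Since $\langle a^{\otimes j},x^{\otimes j}\rangle=\langle a,x\rangle^j$,
$$\sup_{\|a\|\le1}\Big|\sum_{i\in C}\Delta_i\langle a,x_i\rangle^j\Big|\le e_j,\qquad\|e_j\|_{L^2}\le\sqrt V. \tag{4}$$
This use of tensor powers is familiar from Krivine (1979). It allows $a$ to depend on the sample.

Third, for each $S$ there are a vector $a$ with $\|a\|\le1$ and a number $b\in[-1,1]$ such that
$$b=\min_{i\in S}\langle a,v_i\rangle,\qquad\delta_S=b-\langle a,\bar v\rangle. \tag{5}$$
If $\delta_S>0$, take the unit vector that points from $\bar v$ to the nearest point of the convex hull. Otherwise take $a=0$.

### S2 Proof of Theorem 1(a)

The next lemma combines duality with a bound for analytic functions. This method has been used to invert noise on the cube in population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017).

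**Lemma 2.** *With $\omega$ and $\tau$ as in (1), put $\varepsilon=\omega\sqrt r$ and $L=(1-\omega)\sqrt{nr}$. For every $d$, there is a random pair $(\sigma,\rho)$ with values in $\{-1,1\}\times[\tau,1]$ such that*
$$|L\,\mathbb E(\sigma\rho^j)-I(j=0)|\le\varepsilon\qquad(0\le j\le d).$$

*Proof.* Let $f(z)=\sum_{j=0}^df_jz^j$ be a non-zero real polynomial. Put $A=\max_{|z|\le1}|f(z)|$ and $B=\max_{\tau\le z\le1}|f(z)|$, so that $0<B\le A$.

On the open unit disc with $[\tau,1)$ removed, define
$$u(z)=\frac4\pi\,\mathrm{Re}\arctan\sqrt{\frac{\tau-z}{1-\tau z}},$$
using principal branches. The square root maps this domain onto the right half of the unit disc. Thus $u$ is harmonic, $0<u<1$ and $u(0)=\omega$. Moreover, $u$ tends to one at every point of the unit circle other than $z=1$.

The subharmonic function $\log|f|-\log B-u\log(A/B)$ therefore has non-positive upper limit at every boundary point, both on the circle and on $[\tau,1]$. By the maximum principle, $|f(0)|\le A^\omega B^{1-\omega}$. This is the classical two-constants theorem.

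By (1), $r^{\omega/2}(nr)^{(1-\omega)/2}=1$. The weighted arithmetic–geometric mean inequality now gives
$$|f_0|\le(\sqrt r\,A)^\omega(\sqrt{nr}\,B)^{1-\omega}\le\varepsilon\sum_j|f_j|+LB .$$
The right side is the support function, at $(f_0,\dots,f_d)$, of the compact convex set
$$\varepsilon[-1,1]^{d+1}+L\,\mathrm{conv}\{\pm(1,\rho,\dots,\rho^d):\tau\le\rho\le1\}.$$
By the separation theorem, this set contains $(1,0,\dots,0)$, which is the assertion. ∎

Use this distribution in Example 1, drawing independent pairs $(\sigma_k,\rho_k)$.

*The design is well defined.* The set $H$ contains every point within Hamming distance $\eta d/2$ of $X_0$. Since $\eta d/2\ge2\log(2n)\ge1+\log_2n$, it has at least $n$ points. The design is invariant under sign changes of coordinates, so all inclusion probabilities equal $n/N$.

*Signed weights succeed.* Expand $y(x)=\sum_A\hat y_A\chi_A(x)$, where $A\subseteq\{1,\dots,d\}$ and $\chi_A(x)=\prod_{l\in A}x_l$. The $\chi_A$ are orthonormal under the uniform distribution, so $\hat y_\emptyset=\theta$ and $\sum_A\hat y_A^2\le1$. For $T=(L/n)\sum_{k=1}^n\sigma_ky(X_k)$,
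$$\mathbb E(T\mid X_0)-\theta=\sum_A\{L\,\mathbb E(\sigma\rho^{|A|})-I(A=\emptyset)\}\,\hat y_A\,\chi_A(X_0).$$
This has mean square at most $\varepsilon^2$. Also $\mathrm{Var}(T\mid X_0)\le L^2/n$. Hence
$$\mathbb E(T-\theta)^2\le\{\omega^2+(1-\omega)^2\}\,r\le r .$$
Therefore $\mathbb E(T\mid S)$ is a weighting with risk at most $r$.

*Probability weights fail.* Given $\rho_k$, the variable $\langle X_k,X_0\rangle/d$ is an average of $d$ independent signs with mean $\rho_k\ge\tau$. By Hoeffding's inequality,
$$P(S\not\subseteq H)\le n\exp(-d\eta^2\tau^2/2)\le\eta .$$
Consider the $d$ outcome variables $y(x)=x_l$, each of which has $\theta=0$. For any probability weights $(p_x)_{x\in S}$, the average of their squared errors is
$$\frac1d\Big\|\sum_{x\in S}p_xx\Big\|^2\ge\Big\{\sum_{x\in S}p_x\frac{\langle x,X_0\rangle}{d}\Big\}^2. \tag{6}$$
When $S\subseteq H$, this is at least $(1-\eta)^2\tau^2$. Hence $R_+\ge(1-\eta)^3\tau^2$. Letting $\eta\downarrow0$ gives $\Phi(n,r)\ge\tau^2$. ∎

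### S3 Proof of Theorem 1(b)

Only the upper bound remains. If the convex hull of the sample is far from $\bar v$, we construct an analytic function that is bounded by one on the sample and has a large population mean. Facts (3) and (4) limit how large that mean can be. To obtain the exact constant, we first centre the vectors within a bounded number of cells.

**Lemma 3.** *Let $\|v_i\|\le1$ and $0<\eta\le1/2$. There is a partition of $U$ into at most $M=(1+2/\eta)^{\lceil\eta^{-2}\rceil}$ cells such that*
$$\sum_Cm_Ch_C\le1+2\eta .$$
*Here $m_C=|C|/N$, $c_C$ is the mean of the $v_i$ in $C$, and $h_C=\max_{i\in C}\|v_i-c_C\|$.*

*Proof.* We use the standard energy increment argument. Start from the trivial partition. Let $c_k(i)$ be the mean of the cell containing $i$ at stage $k$. Obtain stage $k+1$ by splitting each cell according to the value of $\lfloor\|v_i-c_k(i)\|/\eta\rfloor$. This gives at most $1+2/\eta$ pieces per cell.

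For $i$ uniform on $U$, the $c_k(i)$ are successive conditional expectations of $v_i$. So $\|v_i-c_k(i)\|$ has mean square at most one, and the mean squares of $\|c_{k+1}(i)-c_k(i)\|$ sum to at most one. For some $k<\lceil\eta^{-2}\rceil$, the latter mean square is at most $\eta^2$. For any cell $C$ of stage $k+1$ and any $i\in C$,
$$h_C\le\|v_i-c_k(i)\|+\eta+\|c_{k+1}(i)-c_k(i)\| .$$
Averaging over $i\in U$ proves the claim. ∎

Fix $\eta\in(0,1/2]$, and put
$$\varphi=\frac{\pi\omega}4,\qquad K=\frac2\pi\log n,\qquad t=\tan^2\{(1+\eta)\varphi\},\qquad g(x)=\tfrac12\exp(K\arctan\sqrt x).$$
Then $g(t)=(nr)^{(1+\eta)/2}/2$. We take $n$ so large that $K\sqrt t\ge K\varphi=\frac12\log(nr)\ge4$.

**Lemma 4.** *If $t<\beta<1$, there is a function $f$, analytic on the open unit disc and real on $(-1,1)$, such that*

(a) *$|f|\le\sqrt n$ on the disc;*

(b) *$|f|\le1$ on $[\beta,1)$;*

(c) *$f(z)\ge g(t)(\beta-t-z)/(2t)-1$ for $-1<z<1$.*

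*Proof.* The map $\zeta(z)=(\beta-z)/(1-\beta z)$ sends the disc to itself and decreases on $(-1,1)$. Let
$$f(z)=\cosh\{K\arctan\sqrt{\zeta(z)}\}.$$
This is analytic because $\cosh(K\arctan s)$ is an even analytic function of $s$ on the disc. On the disc, $|\mathrm{Re}\arctan s|<\pi/4$. Hence $|f|\le\cosh(\pi K/4)\le\sqrt n$, which is (a).

On $[\beta,1)$ we have $-1<\zeta\le0$, so the argument of $\cosh$ is purely imaginary. This gives (b).

Since $f\ge-1$ on $(-1,1)$, part (c) is immediate for $z>\beta-t$. Suppose that $z\le\beta-t$. Then $\zeta(z)\ge\zeta(\beta-t)\ge t$, and also $\zeta(z)\ge(\beta-z)/2$. On $[t,1]$,
$$x\,(\log g)'(x)=\frac{K\sqrt x}{2(1+x)}\ge1,$$
so $g(x)/x$ is non-decreasing there. Therefore
$$f(z)\ge g\{\zeta(z)\}\ge\frac{g(t)}t\,\zeta(z)\ge\frac{g(t)}{2t}(\beta-z),$$
which implies (c). ∎

Take any design with $|S|\le n$ and $R\le r$, any vectors with $\|v_i\|\le1$, and the partition of Lemma 3. For $i\in C$, put $x_i=(v_i-c_C)/h_C$, with $x_i=0$ if $h_C=0$. These vectors have norm at most one and sum to zero on each cell. Define
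$$E_C=\sum_{j\ge0}(1-\eta)^j\Big\|\sum_{i\in C}\Delta_ix_i^{\otimes j}\Big\| .$$
By (4), $\|E_C\|_{L^2}\le\sqrt V/\eta$.

Fix $S$, and take $a$ and $b$ from (5). Then
$$\delta_S=\sum_Cm_C(b-\langle a,c_C\rangle). \tag{7}$$
If $C$ does not meet $S$, then $m_C=|\sum_{i\in C}\Delta_i|\le E_C$, and its term in (7) is at most $2E_C$.

If $C$ meets $S$, put $z_i=(1-\eta)\langle a,x_i\rangle$ and $\beta=\min_{i\in S\cap C}z_i$. Then
$$b-\langle a,c_C\rangle\le h_C\beta/(1-\eta). \tag{8}$$
Suppose that $\beta>t$, and take $f$ from Lemma 4. By part (a) and Cauchy's estimates, its Taylor coefficients are at most $\sqrt n$ in absolute value. So (4) gives $|\sum_{i\in C}\Delta_if(z_i)|\le\sqrt n\,E_C$. Using part (c) with $\sum_{i\in C}z_i=0$, and then part (b), we obtain
$$m_C\Big\{\frac{g(t)}{2t}(\beta-t)-1\Big\}\le\frac1N\sum_{i\in C}f(z_i)=\sum_{i\in C}(w_i-\Delta_i)f(z_i)\le\sum_{i\in C}|w_i|+\sqrt n\,E_C .$$
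Thus
$$m_C\beta\le m_Ct+\frac{2t}{g(t)}\Big(m_C+\sum_{i\in C}|w_i|+\sqrt n\,E_C\Big). \tag{9}$$
This also holds, trivially, when $\beta\le t$.

Combine (7)–(9) with $h_C\le2$, Lemma 3 and (3). This gives
$$\delta_S\le\frac t{1-\eta}\Big\{1+2\eta+\frac4{g(t)}\Big(2+Z+\sqrt n\sum_CE_C\Big)\Big\}+2\sum_CE_C .$$
By Minkowski's inequality,
$$\|\delta_S\|_{L^2}\le\frac t{1-\eta}\Big[1+2\eta+\frac{8\{2+(1+M/\eta)\sqrt{nV}\}}{(nr)^{(1+\eta)/2}}\Big]+\frac{2M\sqrt V}\eta. \tag{10}$$

Lemma 1(b) gives $V\le\pi r/2$. Since $nr\to\infty$, the fraction in the square brackets tends to zero.

The last term of (10) is $O(\sqrt r)$, and we claim that $\sqrt r/\tau\to0$. If $r\le n^{-1/2}$, then $\tau\ge\varphi^2\ge(\log n)^{-2}$ for large $n$, so $\sqrt r/\tau\le n^{-1/4}(\log n)^2$. If $r>n^{-1/2}$, then $\tau\ge\tan^2(\pi/8)$, and $r\to0$ by assumption.

These bounds are uniform over designs and vectors. By Lemma 1(a),
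$$\limsup\frac{\Phi(n,r)^{1/2}}\tau\le\frac{1+2\eta}{1-\eta}\sup_{0<x\le\pi/4}\frac{\tan^2\{(1+\eta)x\}}{\tan^2x}.$$
The function $x(\log\tan x)'=2x/\sin(2x)$ is bounded on $(0,3\pi/8]$. So the right side tends to one as $\eta\downarrow0$. ∎

### S4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(a).* Fix vectors with $\|v_i\|\le1$. With $a$ and $b$ from (5), put $t_i=b-\langle a,v_i\rangle$. Then $t_i\le0$ on $S$, and the population mean of the $t_i$ is $\delta_S$.

Let $K=(\log n)/(2\sqrt2)$ and
$$F(t)=\sum_{j\ge0}\frac{K^{2j}t^j}{(2j)!}.$$
For $t\le0$ we have $F(t)=\cos(K\sqrt{-t})$. Hence $|F(t)|\le1$ for $t\le0$, and $F(t)\ge1+K^2t/2$ for all real $t$.

Write $t_i=2\langle a',x_i\rangle$, where $a'=(b,-a)/\sqrt2$ and $x_i=(1,v_i)/\sqrt2$ have norm at most one. By (3), and (4) with $C=U$,
$$1+\frac{K^2\delta_S}2\le\frac1N\sum_iF(t_i)=\sum_i(w_i-\Delta_i)F(t_i)\le1+Z+\sum_{j\ge0}\frac{(2K^2)^j}{(2j)!}\,e_j .$$
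Cancel the ones and take $L^2$ norms. Since $\cosh(\sqrt2K)\le\sqrt n$, we get $K^2\|\delta_S\|_{L^2}\le4\sqrt{nV}$. Thus
$$\mathbb E(\delta_S^2)\le\frac{1024\,nV}{(\log n)^4}.$$
Parts (a) and (b) of Lemma 1 finish the proof. ∎

*Proof of Theorem 2(b).* Apply Theorem 1(a) with $r=e^4/n<1$. Then $\tau^2\ge\pi^4/(\log n)^4$ and $\pi^4e^{-4}>1.78$, so a small enough $\eta$ gives the inequality. Also $R\ge2V/\pi>0$, because $n<N$. ∎

*Proof of Corollary 1.* Statements (a) and (b) are equivalent by Theorem 3, and (a) says that $\Phi(n,r_n)\to0$. By Theorem 1(a), this forces $\log(nr_n)/\log n\to0$, which is (c). Conversely, under (c), apply Theorem 1(b) with $r=\max\{r_n,(\log n)/n\}$, and use the fact that $\Phi$ is non-decreasing in $r$. ∎

### S5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Every sampled $x$ has $\langle x,X_0\rangle\ge1$, so (6) gives $R_+\ge d^{-2}$.

For the upper bound we use a polynomial of a kind known from approximate inclusion–exclusion and quantum search (Kahn et al., 1996; Buhrman et al., 1999). Hamming balls also underlie a related separation between signed and non-negative exponential sums (Matolcsi and Ruzsa, 2014).

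Let $m=\lfloor d/400\rfloor$ and $k=\lfloor d/4\rfloor$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Define
$$Q(x)=\frac{T_k\{(d+m-2x)/(d-m)\}}{T_k\{(d+m)/(d-m)\}}\prod_{j=1}^m\Big(1-\frac xj\Big).$$
Then $Q(0)=1$ and $Q(1)=\dots=Q(m)=0$. For integers $m<x\le d$, the numerator is at most one in absolute value, and the product has absolute value $\binom{x-1}m\le(ed/m)^m$. The denominator is at least
$$\frac12\Big(\frac{\sqrt d+\sqrt m}{\sqrt d-\sqrt m}\Big)^k\ge\frac12\exp\big(2k\sqrt{m/d}\big).$$
Since $(1+\log400)/400-1/40<-0.007$, we have $|Q(x)|\le e^{-d/200}$ for $x=1,\dots,d$ when $d$ is large.

For $A\subseteq\{1,\dots,d\}$, the size $|A|$ is an affine function of the signs $(-1)^{I(l\in A)}$. Hence there are coefficients $c_B$ such that
$$Q(|A|)=\sum_{|B|\le m+k}c_B(-1)^{|A\cap B|}\qquad\text{for all }A.$$
Let $X_0^B$ be $X_0$ with the signs of the coordinates in $B$ changed. It lies in $S$, because $m+k<d/2$. The sample determines $X_0$, so
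$$\sum_Bc_B\,y(X_0^B)=\sum_AQ(|A|)\,\hat y_A\,\chi_A(X_0)$$
is a weighting. By orthonormality, its risk is at most $e^{-d/100}$. ∎

*Proof of Proposition 2.* Let $o_i=(1-\pi_i)/\pi_i\in[0,\infty]$. If $\sum_{i:\pi_i<1}\pi_i>1$, choose $B>0$ by continuity so that the numbers $s_i=\min(1,o_i/B)$ satisfy $\sum_i\pi_is_i^2=1$. Otherwise put $B=0$ and $s_i=I(\pi_i<1)$. In both cases,
$$\sum_i\pi_is_i^2\le1,\qquad Bs_i=\min(o_i,B),\qquad B\le A,\quad\text{where }A=\sum_i(1-\pi_i)s_i .$$
The last inequality follows from $(1-\pi_i)s_i\ge B\pi_is_i^2$.

Take $v_i=(u_i+s_iu_0)/\sqrt2$, where $u_0,\dots,u_N$ are orthonormal. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_{i\notin S}s_i=\sum_{i\in S}\Delta_is_i-\sum_{i\in U}\Delta_is_i\le\Big(1+\sum_{i\in S}s_i^2\Big)^{1/2}\sqrt2\,\Big\|\sum_i\Delta_iv_i\Big\| .$$
Taking expectations and applying the same inequality again gives $A/N\le2\sqrt V$. Also $N^{-2}\sum_i(1-\pi_i)\le\mathbb E\sum_i\Delta_i^2\le V$.

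Consider the capped IPW estimator $N^{-1}\sum_iD_i(1+Bs_i)y_i$. Only units with $o_i>B$ contribute to its bias, which is at most $A/N$ in absolute value. Its variance is at most
$$\frac{2\kappa}{N^2}\Big\{\sum_i(1-\pi_i)+B^2\Big\}\le10\kappa V .$$
Its risk is therefore at most $14\kappa V$. Parts (b) and (c) of Lemma 1 give $R_+\le56\kappa V\le28\pi\kappa R$.

For the final assertion, split $(a_i)$ into its positive and negative parts, and use $\mathrm{Var}(X-Y)\le2\mathrm{Var}(X)+2\mathrm{Var}(Y)$. ∎

### S6 Proof of Theorem 4

Restricting outcomes to the first coordinate axis shows that $R\le R^{(q)}$. By the definition of $V$ and Lemma 1(b),
$$R\le R^{(q)}\le V\le\pi R/2. \tag{11}$$

The next lemma is a variant of the partition of Yao and Yao (1985), in which the centre is the mean. For a measure $\mu$ on $U$, write $|\mu|$ for its total mass.

**Lemma 5.** *Let $\mu$ be a non-zero measure on $U$. Let the points $z_i$, for $i$ in its support, lie in a space of dimension $k\ge1$ and satisfy $\sum_i\mu_iz_i=0$. Then $\mu$ is a finite sum of measures $\nu$, each accompanied by real numbers $\xi_i^\nu$, such that:*

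(a) *$|\nu|\ge2^{1-k}|\mu|$ and $\sum_i\nu_i\xi_i^\nu=0$;*

(b) *for every linear form $\ell$, there are a summand $\nu$ and a real $c$ with $\ell(z_i)\ge c\,\xi_i^\nu$ on the support of $\nu$.*

*Proof.* For $k=1$, take $\nu=\mu$ and $\xi_i^\nu=z_i$.

Let $k\ge2$. The unit linear forms $\lambda$ with $\mu\{i:\lambda(z_i)>0\}>|\mu|/2$ form an open set that is disjoint from its negative. The sphere is connected, so some $\lambda$ lies in neither set. If $\lambda(z_i)=0$ throughout the support, apply the induction hypothesis in the kernel of $\lambda$.

Otherwise, divide the mass on $\{\lambda=0\}$ so that $\mu=\mu^++\mu^-$, where the two measures have equal total mass, $\lambda(z_i)\ge0$ on the support of $\mu^+$, and $\lambda(z_i)\le0$ on that of $\mu^-$. The vector $s=\sum_i\mu_i^+z_i=-\sum_i\mu_i^-z_i$ has $\lambda(s)>0$. Put
$$z_i'=z_i-\frac{\lambda(z_i)}{\lambda(s)}\,s .$$
These points lie in the kernel of $\lambda$, and have mean zero under both $\mu^+$ and $\mu^-$. Apply the induction hypothesis to each measure, with the points $z_i'$. This gives (a).

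If $\ell(s)\ge0$, then $\ell(z_i)\ge\ell(z_i')$ on the support of $\mu^+$. Otherwise the same holds on the support of $\mu^-$. This gives (b). ∎

*Proof of Theorem 4(a).* Fix the outcomes, and apply Lemma 5 with $\mu_i=1/N$, $z_i=y_i-\theta$ and $k=q$. For each $\nu$, let $\sigma_\nu$ be the mean of $|\xi^\nu|$ under $\nu/|\nu|$. Cut $\nu$ into four pieces, according to whether $\xi_i^\nu$ lies in
$$(-\infty,-\sigma_\nu),\qquad[-\sigma_\nu,0],\qquad(0,\sigma_\nu]\qquad\text{or}\qquad(\sigma_\nu,\infty).$$
Call a piece $\gamma$ *missed* if its support does not meet $S$. The vectors $(N\gamma_i)_\gamma$, for $i\in U$, have non-negative entries summing to one, so their norms are at most one. Using them in the definition of $V$ gives
$$\mathbb E\sum_{\gamma\text{ missed}}|\gamma|^2\le V. \tag{12}$$

Now apply (5) with $v_i=y_i$, and suppose that $\delta=\delta_S>0$. The quantity $b-\langle a,y_i\rangle=\delta-\langle a,z_i\rangle$ is at most 2 on $U$ and at most 0 on $S$. By Lemma 5(b), it is at least $\delta+c\,\xi_i^\nu$ on the support of some $\nu$. On that support, therefore, $c\,\xi_i^\nu\le2$, and no unit with $c\,\xi_i^\nu>-\delta$ is sampled.

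Under $\nu/|\nu|$, the positive and negative parts of $\xi^\nu$ both have mean $\sigma_\nu/2$. There are two cases.

If $|c|\sigma_\nu<\delta$, the two middle pieces and one outer piece are missed. By Markov's inequality, the other outer piece has mass at most $|\nu|/2$; it is empty if $\sigma_\nu=0$. The three missed pieces thus have total mass at least $|\nu|/2\ge\delta|\nu|/4$.

If $|c|\sigma_\nu\ge\delta$, the two pieces on the side where $c\,\xi^\nu\ge0$ are missed. The positive part of $c\,\xi^\nu$ is at most 2 and has mean at least $\delta/2$. So these pieces have total mass at least $\delta|\nu|/4$.

In either case,
$$\sum_{\gamma\text{ missed}}|\gamma|^2\ge\frac13\Big(\frac{2^{1-q}\delta}4\Big)^2=\frac{\delta^2}{12\cdot4^q}.$$
By (12), $\mathbb E(\delta_S^2)\le12\cdot4^qV$.

Let $T$ be the Euclidean projection of $\sum_iw_iy_i$ onto the convex hull of the sampled outcomes. Projection is non-expansive, so
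$$\|T-\theta\|\le\Big\|\sum_iw_iy_i-\theta\Big\|+\delta_S .$$
The risk of $T$ is thus at most $(1+2^q\sqrt{12})^2V\le16\cdot4^qV$. Now apply (11). ∎

*Proof of Theorem 4(b).* Use Example 2 with the odd number $d\in\{q-1,q\}$, and take $y(x)=x/\sqrt d$, regarded as a vector in $\mathbb R^q$. Then $\theta=0$. Every point in the convex hull of the sampled outcomes has inner product at least $1/d$ with the unit vector $X_0/\sqrt d$. Hence $R^{(q)}_{\rm hull}\ge d^{-2}$.

By (11) and Proposition 1, $0<R^{(q)}\le(\pi/2)e^{-d/100}$. The ratio of the two risks exceeds $e^{q/200}$ for large $q$. ∎

## References

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Brown-Cohen, J. (2021). Faster algorithms and constant lower bounds for the worst-case expected error. *NeurIPS*; arXiv:2112.13832.

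Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110.

Chen, J., Sitter, R. R. and Wu, C. (2002). Using empirical likelihood methods to obtain range restricted weights in regression estimators for surveys. *Biometrika* 89.

Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. *NeurIPS*; arXiv:1911.03605.

Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. *Biometrika* 96.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.

Gabler, S. (1990). *Minimax Solutions in Sampling from Finite Populations*. Springer.

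Hájek, J. (1971). Comment on a paper by D. Basu. In *Foundations of Statistical Inference*. Holt, Rinehart and Winston.

Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.

Hodges, J. L. and Lehmann, E. L. (1982). Minimax estimation in simple random sampling. In *Statistics and Probability: Essays in Honor of C. R. Rao*. North-Holland.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* 47.

Kahn, J., Linial, N. and Samorodnitsky, A. (1996). Inclusion–exclusion: exact and approximate. *Combinatorica* 16.

Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.

Liu, Y. and Fan, Y. (2021). Biased-sample empirical likelihood weighting: an alternative to inverse probability weighting. arXiv:2111.12955.

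Matolcsi, M. and Ruzsa, I. Z. (2014). Difference sets and positive exponential sums I. General properties. *J. Fourier Anal. Appl.* 20.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Rietz, R. E. (1974). A proof of the Grothendieck inequality. *Israel J. Math.* 19.

Robins, J., Sued, M., Lei-Gomez, Q. and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when "inverse probability" weights are highly variable. *Statist. Sci.* 22.

Roch, S. and Rohe, K. (2018). Generalized least squares can overcome the critical threshold in respondent-driven sampling. *Proc. Natl. Acad. Sci. USA* 115.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

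Yao, A. C. and Yao, F. F. (1985). A general approach to $d$-dimensional geometric queries. *STOC*.

Zong, X., Zhu, R. and Zou, G. (2019). Improved Horvitz–Thompson estimator in survey sampling. *Survey Methodology* 45.
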